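# On convergence of the linearized proximal algorithm from random initial points for periodized and collinear sensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Li and Yang proved local convergence of the linearized proximal algorithm (LPA) and observed that it often localizes a sensor network from a random initial point. We prove two results of this kind, with no lifting of the dimension. In the main one, $n$ nodes are uniformly distributed in the unit cube of $\mathbb R^d$, $d\ge2$, and the radio range $R\le1/20$ satisfies $nR^d\ge\exp((\log\log n)^3)$. The nodes within distance $R$ of the boundary are anchors, and they are used to close the network periodically. The LPA is applied to the resulting distance equations, with stepsizes at least $R^{-4}$ and all nodes started independently on a suitably large sphere. With probability tending to one, it recovers the network from exact distances to accuracy $\epsilon$ in $O(\log(n/\epsilon))$ iterations. The second result concerns any network on a line whose consecutive nodes are less than $R$ apart. If the radio-range inequalities are included and the stepsize is small, the LPA recovers the network, without anchors, from almost every initial direction at a sufficiently small scale.

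**Key words.** Convex composite optimization, linearized proximal algorithm, Gauss-Newton method, random initialization, sensor network localization

**AMS subject classifications.** Primary, 65K05, 90C26; Secondary, 60D05

## 1. Introduction

We consider the convex composite problem
$$\min_x f(x):=H(F(x)),\tag{1.1}$$
where $H$ is convex and $F$ is smooth, and the following linearized proximal algorithm (LPA).

**Algorithm 1.1.** Choose $x^0$ and stepsizes $v_t\in(0,\infty]$. For $t=0,1,\dots$, put $x^{t+1}=x^t+\Delta^t$, where $\Delta^t$ minimizes
$$H\big(F(x^t)+F'(x^t)\Delta\big)+\frac1{2v_t}\|\Delta\|^2 .$$
If $v_t=\infty$, take the minimizer of least norm, which is the Gauss-Newton step.

The local behavior of this method is well understood [3, 8, 10, 13]. Hu, Li and Yang [10] applied it to sensor network localization, in which positions must be recovered from the distances between nodes within a radio range $R$. Their experiments went well beyond the local theory. With the distance equations alone, the LPA recovered from initial errors larger than $R$. When they added the inequalities stating that all other pairs are out of range, it usually succeeded from a random initial point. They conjectured that this second version converges globally.

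Subsequent work has concentrated on the landscape of the least squares function. It is typically nonconvex on random networks [12], and it can have spurious local minima even when all distances are known [7, 15]. For the complete graph these minima disappear in a higher search dimension [6, 7], and one extra dimension suffices [18]. Those theorems do not cover a limited radio range. Random networks with a limited range can be localized by semidefinite programming [11] or by sequential lateration [1]. We know of no published proof that a Gauss-Newton type method does so from a random initial point in the physical dimension.

Our main result, Theorem 3.1, is such a statement. The nodes are uniform in a cube, and those within distance $R$ of the boundary are anchors, used to make the distance equations periodic. The average degree need only be of order $\exp((\log\log n)^3)$, so $R$ may be within a factor $n^{o(1)}$ of the connectivity threshold. The initial point consists of independent points on a large sphere and carries no information about the network. With large stepsizes and no line search, the LPA then reaches accuracy $\epsilon$ in $O(\log(n/\epsilon))$ iterations with high probability. The result tolerates small adversarial measurement errors.

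The proof follows the iterates and uses no information about stationary points. Far from the solution, an LPA step nearly halves the whole error vector, on all length scales at once. When the errors have shrunk to the size of $R$, they therefore still look independent and isotropic. Such errors obey a scalar recursion whose only fixed point is zero. The difficulty is to control this picture, uniformly over the network, for about $\log n$ steps. Losing a constant factor per step would already exclude sparse networks.

Several ideas are borrowed. Halving is the familiar behavior of Newton's method at a double root [14]. Deterministic recursions have been used to track algorithms for random regression problems in [4, 5]. We compare the network with a continuum through the transport maps of [9], and we treat local rotations as a separate field, as in Cosserat elasticity. That boundary data can determine a layout through linear equations goes back to Tutte [17].

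Our second result, Theorem 4.1, proves a form of the conjecture of [10] on the line, for small stepsizes and small generic initial points. There the inequalities make the dynamics preserve order. The conjecture itself, in the plane with the inequalities and a few interior anchors, remains open.

Section 2 contains the model and preliminary results. Section 3 treats random networks, and section 4 treats networks on a line.

## 2. Notation and Preliminary Results

In sections 2 and 3, $d\ge2$ is fixed and $n$ is large. The symbols $C$, $c$, $O(\cdot)$, $\lesssim$ and $\asymp$ involve constants depending only on $d$. We write $\mathbb S$ for the unit sphere of $\mathbb R^d$ with its uniform probability measure, and set
$$\Lambda:=\log n,\qquad \nu:=\exp\big((\log\Lambda)^3\big),\qquad \eta:=\nu^{-1/(6d)}.$$

Let $z_1,\dots,z_n$ be independent and uniform in $[0,1]^d$. For $i<j$, let $\ell_{ij}\in\mathbb Z^d$ minimize $|z_i-z_j+\ell_{ij}|$, and let $\mathcal E$ be the set of pairs for which this minimum is at most $R$. The *periodized localization problem* is (1.1) with $x\in(\mathbb R^d)^n$ and
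$$H=\tfrac12\|\cdot\|^2,\qquad F_{ij}(x)=|x_i-x_j+\ell_{ij}|^2-a_{ij}\quad(ij\in\mathcal E),\tag{2.1}$$
where $a_{ij}$ is a measurement of $|z_i-z_j+\ell_{ij}|^2$.

**Remark 2.1.** A pair in $\mathcal E$ with $\ell_{ij}=0$ is an ordinary radio link. If $\ell_{ij}\ne0$, both nodes lie within distance $R$ of the boundary. They are then anchors, so $\ell_{ij}$ and $a_{ij}$ can be computed. Thus (2.1) uses only the usual data. The anchors form an expected fraction at most $2dR$ of the nodes. Their positions are variables in (2.1), like all the others, and any one of them fixes the final translation.

In all proofs of sections 2 and 3 we take $R$ as the unit of length. The nodes then lie in the torus $\mathbb T=(\mathbb R/L\mathbb Z)^d$, where $L=1/R$, with density $N=nR^d$. We assume $L\ge20$ and $N\ge\nu$. Let $\xi_1,\dots,\xi_n$ be independent and uniform in $\mathbb S$, independent of the nodes, and put $P=\mathbb T\times\mathbb S$.

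**Lemma 2.1.** *With probability tending to one, there is a measurable map $\pi:P\to\{1,\dots,n\}$, all of whose fibers have measure $1/N$, such that*
$$\operatorname{dist}(z_{\pi(z,\xi)},z)+|\xi_{\pi(z,\xi)}-\xi|\lesssim\eta\quad\text{for all }(z,\xi)\in P .$$

*Proof.* By [9, Theorem 1.1], with probability tending to one, the uniform measure on the unit cube can be transported onto the empirical measure of $n$ independent uniform points with displacements at most $C\Lambda^{3/4}n^{-1/d}$. After rescaling, this gives $\pi_0:\mathbb T\to\{1,\dots,n\}$ with fibers of measure $1/N$ and displacements at most $\eta$. We condition on the nodes.

Cut $\mathbb T$ into equal cubes $Q$ of side between $\eta$ and $2\eta$. Cut $\mathbb S$ into $M\lesssim\eta^{1-d}$ cells of equal measure and diameter at most $\eta$. For $z$ uniform in $Q$, the law of $\xi_{\pi_0(z)}$ is an average of independent point masses, with weights at most $1/(N\eta^d)$. By Hoeffding's inequality, the mass it gives to a cell differs from $1/M$ by more than $M^{-2}$ with probability at most $2\exp(-c\nu^{1/6})$. A union bound excludes this for all cubes and cells.

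Every nonempty proper union of cells touches another cell. By Hall's theorem, the above law can therefore be coupled with the uniform measure so that mass moves only between equal or touching cells. Subdividing each $Q\times\mathbb S$ according to this coupling gives $\pi$. ∎

A *bond* is a point $(z,h,\xi,\xi')$ of $\Gamma:=\mathbb T\times\{|h|\le2\}\times\mathbb S\times\mathbb S$. Its *head* is $(z+h,\xi)$ and its *tail* is $(z,\xi')$. For a function $u$ on $P$, or on $\mathbb T$, let $Du$ be its value at the head minus its value at the tail. Let $\chi$ be the indicator of $|h|\le1$, and let $\mathbb E$ denote the average over $|h|\le1$ and $\xi,\xi'\in\mathbb S$.

For a function $g$ on $\Gamma$ we use two norms besides $\|g\|_\infty$:

- $\|g\|_{\rm loc}$ is the supremum, over unit balls of $\mathbb T$, of the $L^2$ norm of $g$ on the bonds with $z$ in that ball;
- $[g]$ is the essential supremum, over $p\in P$, of the $L^2$ norm of $g$ on the bonds with head or tail $p$.

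Clearly $\|g\|_{\rm loc}\lesssim[g]\lesssim\|g\|_\infty$.

Chaining $O(L)$ bonds gives $\operatorname{osc}u\lesssim L\|Du\|_\infty$ and $\int_P|u-\operatorname{mean}u|\lesssim L\int_\Gamma|Du|$. By the Hahn-Banach theorem, every bounded $\Delta$ of mean zero therefore admits a representation
$$\int_P\langle\Delta,u\rangle=\int_\Gamma\langle g,Du\rangle\quad\text{for all }u,\qquad\|g\|_\infty\lesssim L\|\Delta\|_\infty .\tag{2.2}$$

For a frequency $k\in\mathbb R^d$, write $|k|_*=\min(|k|,1)$ and $\mathsf e=e^{ik\cdot h}$. Uniformly in $k$ and $b\in\mathbb C^d$,
$$\omega:=\mathbb E|\mathsf e-1|^2\asymp|k|_*^2,\qquad \mathbb E|\mathsf e+1|^2\asymp1,\qquad \mathbb E\,|\mathsf e-1|^2|\langle h,b\rangle|^2\asymp|k|_*^2|b|^2 .\tag{2.3}$$
These follow from Taylor's formula for small $k$, the Riemann-Lebesgue lemma for large $k$, and compactness in between. The last is a nonlocal Korn inequality.

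We call an operator-valued function $M(k)$ a *symbol of size $a$* if $\|M(0)\|\le a$ and $\|\partial^\alpha M(k)\|\le a|k|_*^{-|\alpha|}$ for $k\ne0$ and $|\alpha|\le d+1$. The following is a standard multiplier estimate.

**Lemma 2.2.** *The Fourier multiplier in $z$ defined by a symbol of size $a$ has norm $O(a\Lambda)$ for $\|\cdot\|_{\rm loc}$.*

*Proof.* The zero frequency is harmless, and all others satisfy $|k|\ge2\pi/L$. Split $M$ smoothly into $O(\log L)$ pieces supported where $|k|\asymp2^{-j}$, and one piece $M_\infty$ supported in $|k|\ge1$.

The $j$th piece has a kernel bounded by $Ca2^{-jd}(1+2^{-j}|z|)^{-d-1}$, whose integral is $O(a)$. For the last piece, let $(\theta_l)_{l\in\mathbb Z^d}$ be a smooth partition of unity on $\mathbb R^d$ by translates of a bump function. Integration by parts in $k$ and Schur's test give
$$\|\theta_lM_\infty\theta_{l'}\|_{L^2\to L^2}\lesssim a(1+|l-l'|)^{-d-1}.$$
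Summing over $l'$ completes the proof. ∎

## 3. Convergence Analysis for Random Networks

In the original units, we measure the error modulo translations by
$$\operatorname{err}(x):=\max_{i,j}|(x_i-x_j)-(z_i-z_j)|.$$

**Theorem 3.1.** *Let $d\ge2$ and $\nu=\exp((\log\log n)^3)$. Apply Algorithm 1.1 to the periodized problem (2.1), and suppose that*

(a) *$R\le1/20$ and $nR^d\ge\nu$;*

(b) *$\big|a_{ij}-|z_i-z_j+\ell_{ij}|^2\big|\le\delta R^2$ for all $ij\in\mathcal E$, where $0\le\delta\le1/\nu$;*

(c) *$x_i^0=r\xi_i$, where $\nu\le r\le n$ and the $\xi_i$ are uniform on the unit sphere, independent of each other and of the nodes;*

(d) *$v_t\in[R^{-4},\infty]$ for all $t$.*

*Then, with probability tending to one as $n\to\infty$, for all such measurements and stepsizes,*
$$\operatorname{err}(x^t)\le n^22^{-t}+C\delta\log n\qquad\text{for all }t\ge2\log_2n .\tag{3.1}$$
*If $\delta=0$, then $x^t$ converges to a translate of $z$. The convergence is quadratic if, in addition, $v_t\equiv\infty$.*

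We first compute the iteration for perfectly isotropic errors, then study the linear equation governing deviations from it, and finally prove the theorem.

### 3.1. The homogeneous iteration

For $s\ge0$, define on $\Gamma$
$$W=s(\xi-\xi'),\qquad y=h+W,\qquad \sigma=1+s,\qquad \hat y=y/\sigma .$$
Thus $y$ is the vector joining the ends of a bond when the error at $(z,\xi)$ is $s\xi$. Set
$$\lambda=\lambda(s):=\frac{s^2}{2s^2+\tau},\qquad \tau:=\frac d{(d+1)(d+2)},$$
$$\rho:=2\lambda\langle y,W\rangle-|W|^2=2\lambda\langle h,W\rangle-(1-2\lambda)|W|^2 .$$
Note that $0\le\lambda<1/2$, $(1-2\lambda)\sigma^2\lesssim1$ and $|\rho|\lesssim\sigma$. The next lemma says that a Gauss-Newton step of the continuum problem maps the error $s\xi$ to $\lambda s\xi$.

**Lemma 3.2.** *For every bounded $u:P\to\mathbb R^d$, we have $\int_\Gamma\chi\rho\langle y,Du\rangle=0$.*

*Proof.* Let $s>0$. Reversing a bond preserves $\rho$ and changes the sign of $y$. Hence the integral equals $2\int_P\langle u,G(\xi)\rangle$, where $G(\xi)=\int\chi\rho y\,dh\,d\xi'$. The map $G$ commutes with orthogonal transformations, so it is a constant multiple of $\xi$. It thus suffices to test with $u=s\xi$, that is, to show that $\mathbb E\rho\langle y,W\rangle=0$. Now
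$$\mathbb E\rho\langle y,W\rangle=2\lambda\big(\mathbb E\langle h,W\rangle^2+\mathbb E|W|^4\big)-\mathbb E|W|^4 .$$
Since $\mathbb E\langle h,W\rangle^2=2s^2/(d+2)$ and $\mathbb E|W|^4=4s^4(d+1)/d$, this vanishes. ∎

### 3.2. The linearized equation

When $s$ is large, a local rotation of the errors barely changes the bond lengths. We therefore give rotations their own variable. Let $s_1>0$ be a small constant, fixed in Lemma 3.3.

A *pair* $U=(\varphi,A)$ consists of $\varphi:P\to\mathbb R^d$ and a field $A$ of skew-symmetric matrices on $\mathbb T$. If $s<s_1$, we require $A=0$ and call every pair *admissible*. If $s\ge s_1$, a pair is *admissible* when
$$\int_{\mathbb S}\big(\varphi(z,\xi)\xi^\top-\xi\varphi(z,\xi)^\top\big)\,d\xi=0\quad\text{for a.e. }z .\tag{3.2}$$
We write $\varphi=b+\psi$, where $b(z)$ is the mean of $\varphi$ over $\xi$. With $A$ evaluated at $z$, define on $\Gamma$
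$$\nabla U:=(D\varphi,\ sDA,\ A),\qquad BU:=\langle\hat y,\ D\varphi+s(DA)\xi-Ah\rangle .$$
Since $\langle y,Ay\rangle=0$, we have
$$BU=\langle\hat y,D(\varphi+sA\xi)\rangle .\tag{3.3}$$

On a Fourier mode $e^{ik\cdot z}(\varphi(\xi),A)$, the operators $\nabla$ and $\chi B$ act as maps $\nabla_k$ and $B_k$ into functions of $(h,\xi,\xi')$. We give these functions the $L^2$ norm.

**Lemma 3.3.** *There is $s_1>0$ such that, uniformly in $s\ge0$, $k\in\mathbb R^d$ and admissible modes $U$,*
$$\|B_kU\|^2\asymp\|\nabla_kU\|^2\asymp|k|_*^2|b|^2+\|\psi\|^2+(1+s^2|k|_*^2)|A|^2 .$$

*Proof.* The three terms of $D\varphi=(\mathsf e-1)b+\mathsf e\psi(\xi)-\psi(\xi')$ are orthogonal. This gives the second equivalence, and $\|B_kU\|\lesssim\|\nabla_kU\|$ is clear.

For $s=0$ we have $BU=\langle h,D\varphi\rangle$, and the lower bound follows from the same orthogonality and (2.3). Since $\hat y=h+O(s)$, it persists for $s<s_1$ if $s_1$ is small.

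Let $s\ge s_1$, so that $\sigma\asymp s$. By (3.2), $\psi=M\xi+\psi_2$, where $M$ is symmetric and $\psi_2$ is orthogonal to all affine functions of $\xi$. Put $\theta=\psi+sA\xi$. By (3.3),
$$\sigma BU=\big\langle h+s(\xi-\xi'),\ (\mathsf e-1)b+\mathsf e\theta(\xi)-\theta(\xi')\big\rangle .$$
For fixed $h$, its component with mean zero in each of $\xi$ and $\xi'$ is $-s\big(\mathsf e\langle\xi',\theta(\xi)\rangle+\langle\xi,\theta(\xi')\rangle\big)$. The mean square of this component is
$$s^2\Big(\tfrac2d\|\psi_2\|^2+\tfrac1{d^2}|\mathsf e+1|^2|M|^2+\tfrac{s^2}{d^2}|\mathsf e-1|^2|A|^2\Big).$$
Averaging over $h$ and using (2.3) gives $\|\psi\|+s|k|_*|A|\lesssim\|B_kU\|$.

The projection of $\sigma BU$ onto the linear functions of $\xi$ is $s\langle\xi,(\mathsf e-1)b-\mathsf eAh\rangle+O(\sigma\|\psi\|)$. Hence
$$\mathbb E|(\mathsf e-1)b-\mathsf eAh|^2\lesssim\|B_kU\|^2 .$$
Taking the product with $h$ removes $A$, so (2.3) bounds $|k|_*|b|$. The same inequality then bounds $|A|$. ∎

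**Proposition 3.4.** *Let $g=(g_1,g_2,g_3)$ be bounded. Suppose that a bounded admissible pair $U$ satisfies*
$$\int_\Gamma\chi\,BU\,BV=\int_\Gamma\langle g,\nabla V\rangle\qquad\text{for all bounded pairs }V .\tag{3.4}$$
*Then $\nabla U=\mathcal Tg$, where $\mathcal T$ has a symbol of size $O(1)$, and*
$$\|\nabla U\|_\infty\lesssim\Lambda\|g\|_{\rm loc}+[g_1].\tag{3.5}$$
*The constants do not depend on $s$.*

*Proof.* Testing with admissible Fourier modes shows that $\nabla U=\mathcal Tg$, with symbol
$$\mathcal T(k)=\nabla_k(B_k^*B_k)^{-1}\nabla_k^* .$$
For $k=0$ we work modulo constants. By Lemma 3.3, $\|\mathcal T(k)\|\lesssim1$.

Fix $k\ne0$, and give the admissible modes the norm $\|\nabla_kU\|$. For $1\le|\alpha|\le d+1$, Lemma 3.3 gives
$$\|(\partial^\alpha\nabla_k)U\|\lesssim\|\varphi\|+s|A|\lesssim|k|_*^{-1}\|\nabla_kU\| .$$
Moreover, $B_k$ is $\nabla_k$ followed by a bounded operator independent of $k$. The Leibniz rule now shows that $\mathcal T$ has size $O(1)$. By Lemma 2.2,
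$$X:=\|\nabla U\|_{\rm loc}\lesssim\Lambda\|g\|_{\rm loc}.$$

To obtain a pointwise bound, fix a ball of radius $6$ in $\mathbb T$. Let $\bar b$ and $\bar A$ be the means of $\varphi$ and $A$ over it, and put
$$\bar u=\varphi-\bar b+s(A-\bar A)\xi .$$
By chaining, $|\bar A|$ and the $L^2$ norm of $\bar u$ over this ball are $O(X)$. By (3.3), $BU=\langle\hat y,D\bar u-\bar Ah\rangle$.

Test (3.4) with $V=(\varphi',0)$. For almost every $p$, the integrals of $\chi(BU)\hat y-g_1$ over the bonds with head $p$ and over those with tail $p$ are equal. In this equation the coefficient of $\bar u(p)$ is a sum of two integrals of $\chi\hat y\hat y^\top$. It is at least $cI$, because $y$ has covariance $(\frac1{d+2}+\frac{s^2}d)I$ when one end of the bond is fixed. If $p$ lies over the concentric ball of radius $5$, all other terms are $O(X+[g_1])$. Hence $|\bar u|\lesssim X+[g_1]$ there.

If $s\ge s_1$, then (3.2) gives
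$$\int_{\mathbb S}(\bar u\xi^\top-\xi\bar u^\top)\,d\xi=\frac{2s}d(A-\bar A).$$
Thus $s|A-\bar A|$, $|A|$ and $|\varphi-\bar b|$ satisfy the same bound, and (3.5) follows. ∎

One term in the error equation will not be small. A mean displacement $m:\mathbb T\to\mathbb R^d$ exerts a torque, represented by
$$g^m:=\big(0,\ 0,\ \tfrac1d\chi\,h(Dm)^\top\big),\qquad\text{so that}\quad\langle g^m,\nabla V\rangle=\tfrac1d\chi\langle h,A'Dm\rangle\tag{3.6}$$
for $V=(\varphi',A')$. For $s\ge s_1$ and a mode $me^{ik\cdot z}$ with $k\ne0$, let $U$ be the admissible mode solving (3.4) with $g=g^m$, for admissible test modes. Denote its component $b$ by $K_s(k)m$, and put $K_s(0)=0$. The next lemma shows that this torque does not amplify errors.

**Lemma 3.5.** *The symbol $K_s$ has size $O(1)$, uniformly in $s\ge s_1$. There is a constant $s_2\ge s_1$ such that $\|\lambda I+K_s(k)\|\le3/4$ for all $s\ge s_2$ and all $k$.*

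*Proof.* The derivatives of order $\alpha$ of the map $m\mapsto g^m$ are $O(|k|_*^{1-|\alpha|})$, and $|b|\lesssim\|\nabla_kU\|/|k|_*$. The first assertion thus follows from the Leibniz rule, as in Proposition 3.4.

Let $B^\infty$ be $B$ with $\hat y$ replaced by $\xi-\xi'$, so that $B-B^\infty=O(1/s)\nabla$. We first solve the equation for $B^\infty$ among modes with $\psi=0$, testing with such modes only. For them, the mean square of $B^\infty U$ over $\xi,\xi'$ is
$$\tfrac2d|(\mathsf e-1)b-Ah|^2+\tfrac{s^2}{d^2}|\mathsf e-1|^2|A|^2 .$$
Put $\kappa=\mathbb E[h\sin(k\cdot h)]$, which is parallel to $k$, and $c_s=\frac1{d+2}+\frac{s^2\omega}{2d}$. The restricted equations are
$$\omega b=-iA\kappa,\qquad c_sA=i\operatorname{skew}\big((b-m/2)\kappa^\top\big).$$
With $\Pi$ the projection onto $k^\perp$, their solution $U^0=(b,A)$ satisfies
$$b=-\frac{\vartheta}{2(1-\vartheta)}\Pi m,\qquad\vartheta=\frac{|\kappa|^2}{2\omega c_s}.$$
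By the Cauchy-Schwarz inequality, $|\kappa|^2\le\omega/(d+2)$, so $0\le\vartheta\le1/2$. Consequently
$$|m/2+b|\le|m|/2,\qquad|b|\lesssim|m|/c_s,\qquad|A|\lesssim\sqrt\omega\,|m|/c_s,\qquad\|\nabla_kU^0\|\lesssim|k|_*|m| .$$

It remains to test $U^0$ with modes $(\psi',0)$, where $\psi'$ has mean zero. The result depends on $U^0$ only through the averages over $h$ of $B^\infty U^0$ and $\bar{\mathsf e}B^\infty U^0$. We have
$$\mathbb E(\mathsf e-1)=-\omega/2,\qquad\mathbb E\,Ah=0,\qquad\mathbb E\,\bar{\mathsf e}Ah=-iA\kappa=\omega b .$$
Hence both averages are $O(\omega|b|+s\omega|A|)=O(|k|_*|m|/s)$.

Thus $U^0$ solves the equation defining $U$ up to an error $O(|k|_*|m|/s)\|\nabla_kV\|$. Lemma 3.3 gives $|K_s(k)m-b|\lesssim|m|/s$. Since $\lambda\to1/2$ as $s\to\infty$, the second assertion follows. ∎

For $s<s_2$ we redefine $g^m:=0$ and $K_s:=0$. Then $\|\lambda I+K_s(k)\|\le3/4$ for every $s\ge0$.

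### 3.3. Proof of Theorem 3.1

We work on the event of Lemma 2.1. The rest of the argument is deterministic. Let $w^t=x^t-z$ be the error, in units of $R$.

*Step 1: the normal equations.* Let $\pi:P\to\{1,\dots,n\}$ have fibers of measure $1/N$, and suppose that $z_{\pi(p)}=z+\zeta(p)$ on $\mathbb T$ for $p=(z,\xi)$, with $|\zeta|\lesssim\eta$. Regard functions of the nodes as functions on $P$ through $\pi$. Dropping the index $t$, put
$$\tilde h=h+D\zeta,\qquad\tilde\chi=\mathbf 1_{\{|\tilde h|\le1\}},\qquad\tilde y=\tilde h+Dw .$$
Then $[\tilde\chi-\chi]\lesssim\sqrt\eta$. Let $\tilde\delta$ denote the rescaled measurement error, so that $|\tilde\delta|\le\delta$.

With $w^+=w+\Delta$, the linearized residual on an edge is $2\langle\tilde y,Dw^+\rangle-|Dw|^2-\tilde\delta$. The rescaled stepsize is $vR^2$. The optimality condition of the subproblem is therefore
$$\int_\Gamma\tilde\chi\big(2\langle\tilde y,Dw^+\rangle-|Dw|^2-\tilde\delta\big)\langle\tilde y,Du'\rangle+\mu\int_P\langle\Delta,u'\rangle=0,\tag{3.7}$$
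where
$$\mu=\frac1{NvR^2}\le\frac1{NL^2}.$$
This holds for every bounded $u'$ on $P$, since replacing $u'$ by its averages over the fibers changes neither integral. Translation invariance shows that $\Delta$ has mean zero, also when $v=\infty$.

*Step 2: description of the iterates.* Let $s^0=rL$ and $s^{t+1}=\lambda(s^t)s^t$. Let $T$ be the first index with $s^T\le\Lambda^{-3}$. Since $s^0\le n^{3/2}$, we have $2^T\le n^2$.

For $t\le T$ we construct a map $\pi_t$ as in Step 1, a decomposition $w^t=q_t(z,\xi)+m_t(z)$, and numbers $\beta_t,\gamma_t$ such that
$$|q_t-s^t\xi|\le\beta_t\sigma_t,\qquad\|Dm_t\|_\infty\le\gamma_t,\qquad\sigma_t:=1+s^t .$$
Put
$$\varepsilon_t=\sqrt\eta+\beta_t+\gamma_t/\sigma_t,\qquad\bar\varepsilon_t=\max_{j\le t}\varepsilon_j .$$
We shall prove by induction that
$$\varepsilon_t\le\Lambda^{-10},\qquad\gamma_t\le\Lambda^{-4}.\tag{3.11}$$
Initially we take the map of Lemma 2.1, $q_0=w^0$ and $m_0=0$. Then $\beta_0\lesssim\eta+1/r$, so $\varepsilon_0\lesssim\sqrt\eta$.

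Assume (3.11) up to an index $t<T$. Write
$$w^+=\lambda w+\varphi+Aq,$$
where $U=(\varphi,A)$ is admissible. For $s<s_1$ this simply defines $\varphi$. For $s\ge s_1$, condition (3.2) is a linear equation for $A(z)$ whose operator is $(2s/d)I+O(\beta\sigma)$, so it has a unique bounded solution.

With $\varphi=b+\psi$, define
$$m^+=\lambda m+b,\qquad q^+=(\lambda I+A)q+\psi .$$
Let $O(z)=\exp(A(z)/\lambda)$, which is orthogonal. Since $\lambda\gtrsim1$ whenever $A\ne0$,
$$|q^+-\lambda sO\xi|\le\lambda\beta\sigma+C\sigma\|\nabla U\|_\infty^2+C\|\nabla U\|_\infty,$$
provided that $\|\nabla U\|_\infty\le1$, as will be shown in Step 4.

Now compose $\pi$, and with it all functions on $P$, with the map $(z,\xi)\mapsto(z,O(z)^{-1}\xi)$. This map preserves measure and does not move $z$. It therefore changes neither $m^+$ nor the bound on $\zeta$, and it removes the rotation from $q^+$. As $\lambda\sigma\le\sigma^+$ and $\sigma\lesssim\sigma^+$, we may take
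$$\beta^+=\beta+C\|\nabla U\|_\infty^2+\frac C\sigma\|\nabla U\|_\infty,\qquad\gamma^+=\frac\gamma2+\|\nabla U\|_\infty .\tag{3.12}$$

*Step 3: the equation for $U$.* For a pair $V=(\varphi',A')$, put $u'=\varphi'+A'q$ and $\tilde BV=\sigma^{-1}\langle\tilde y,Du'\rangle$. Since $Dq=\tilde y-\tilde h-Dm$ and $\langle\tilde y,A'\tilde y\rangle=0$,
$$\tilde BV=\big\langle\tilde y/\sigma,\ D\varphi'+(DA')\,q(z+h,\xi)-A'(\tilde h+Dm)\big\rangle .$$
We have $|Dw-W|+|\tilde y-y|\lesssim\varepsilon\sigma$. Therefore
$$\tilde BV=BV-\langle\hat y,A'Dm\rangle+O(\varepsilon)\cdot\nabla V,\tag{3.13}$$
where the last term is a pointwise linear form in $\nabla V$ with coefficients $O(\varepsilon)$.

Put $\tilde\rho=2\lambda\langle\tilde h,Dw\rangle-(1-2\lambda)|Dw|^2-\tilde\delta$. Since $(1-2\lambda)\sigma^2\lesssim1$, we have $\tilde\rho=\rho+O(\varepsilon\sigma)$. Dividing (3.7) by $2\sigma^2$ gives
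$$\int_\Gamma\tilde\chi\,\tilde BU\,\tilde BV=-\frac12\int_\Gamma\tilde\chi\frac{\tilde\rho}\sigma\tilde BV-\frac\mu{2\sigma^2}\int_P\langle\Delta,\varphi'+A'q\rangle .$$
We treat the three terms in turn. Each error has the form $\int_\Gamma\langle g,\nabla V\rangle$, and by its size we mean $[g]$.

(i) By (3.13), the left side is $\int\chi\,BU\,BV$, up to an error of size $O((\varepsilon+\gamma)\|\nabla U\|_\infty)$.

(ii) Up to an error of size $O(\varepsilon)$, the first term on the right is
$$-\frac12\int_\Gamma\chi\frac\rho\sigma BV+\frac12\int_\Gamma\chi\frac\rho\sigma\langle\hat y,A'Dm\rangle .$$
The first integral vanishes by (3.3) and Lemma 3.2. If $s\ge s_2$, then $\rho/\sigma=\langle h,\xi-\xi'\rangle+O(1/\sigma)$ and $\hat y=\xi-\xi'+O(1/\sigma)$. Averaging over $\xi,\xi'$ shows that the second term is $\int\langle g^m,\nabla V\rangle$, up to an error of size $O(\gamma/\sigma)$. If $s<s_2$, that whole term has size $O(\gamma/\sigma)$.

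(iii) The step $\Delta=(\lambda-1)w+\varphi+Aq$ has mean zero, so
$$\|\Delta\|_\infty\le\operatorname{osc}\Delta\lesssim(L+\sigma)(1+\|\nabla U\|_\infty).$$
By (2.2), the last term has size at most
$$C\mu\sigma^{-2}(L+\sigma)\|\Delta\|_\infty\lesssim(1+\|\nabla U\|_\infty)/N .$$

Altogether, $U_t$ satisfies (3.4) with data $g^{m_t}+g_t$, where
$$[g_t]\lesssim\varepsilon_t+(\varepsilon_t+\gamma_t)\|\nabla U_t\|_\infty .\tag{3.14}$$

*Step 4: the induction.* Let $G=\max_{j\le t}[g_j]$. By Proposition 3.4, Lemma 2.2 and the definition of $K_s$, for $j\le t$ we have
$$Dm_{j+1}=\big(\lambda(s^j)I+K_{s^j}\big)Dm_j+f_j,\qquad\|f_j\|_{\rm loc}\lesssim\Lambda G .$$
By Lemma 3.5 and the Leibniz rule, a product of $l$ of the symbols $\lambda I+K_s$ has size $O((l+1)^{d+1}(3/4)^l)$. We apply Lemma 2.2 once to each such product and sum over $l$. Since $m_0=0$, this gives
$$\|Dm_j\|_{\rm loc}\lesssim\Lambda^2G\qquad(j\le t).$$

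The first component of $g^m$ is zero, so (3.5) yields $\|\nabla U_j\|_\infty\lesssim\Lambda^3G$. Substituting into (3.14) and using (3.11), we get $G\lesssim\bar\varepsilon_t+G/\Lambda$. Hence
$$\|\nabla U_j\|_\infty\lesssim\Lambda^3\bar\varepsilon_t\qquad(j\le t).$$
In particular $\|\nabla U_t\|_\infty\le1$. By (3.12), $\gamma_{t+1}\lesssim\Lambda^3\bar\varepsilon_t$, so $\gamma_{t+1}\le\Lambda^{-4}$, and
$$\bar\varepsilon_{t+1}\le\bar\varepsilon_t\Big(1+C\Lambda^{-4}+\frac{C\Lambda^3}{\sigma_t}\Big).$$

There are $T=O(\Lambda)$ steps, and $s^t$ at least halves in each. The steps with $s^t\ge\Lambda^3$ therefore contribute a bounded factor in total. There are $O(\log\Lambda)$ other steps before $T$, each contributing $O(\Lambda^3)$. Thus
$$\bar\varepsilon_{t+1}\le\sqrt\eta\,\exp\big(C(\log\Lambda)^2\big)=\exp\Big(C(\log\Lambda)^2-\frac{(\log\Lambda)^3}{12d}\Big)\le\Lambda^{-10}.$$
This proves (3.11) for all $t\le T$.

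*Step 5: local convergence.* Keep the map $\pi_T$ from now on, and put $\alpha_t=\|Dw^t\|_\infty$. By (3.11), $\alpha_T\le3\Lambda^{-3}$.

Suppose that $\alpha_t\le3\Lambda^{-3}$. By (3.7) and (2.2), the pair $(w^{t+1},0)$ satisfies (3.4) with $s=0$ and
$$[g]\lesssim\alpha_t^2+\delta+(\sqrt\eta+\alpha_t)\alpha_{t+1}+\mu L^2(\alpha_t+\alpha_{t+1}).$$
Applying (3.5) and absorbing the terms in $\alpha_{t+1}$, we obtain
$$\alpha_{t+1}\le C\Lambda\big(\alpha_t^2+\mu L^2\alpha_t+\delta\big)\le\tfrac12\alpha_t+C\Lambda\delta .\tag{3.15}$$
In particular $\alpha_{t+1}\le3\Lambda^{-3}$, so (3.15) holds for all $t\ge T$.

In the original units, $\operatorname{err}(x^t)=R\operatorname{osc}w^t\lesssim\alpha_t$. Since $2^T\le n^2$, this proves (3.1). The centroid of $x^t$ is constant, so $x^t$ converges to a translate of $z$ when $\delta=0$. If also $v_t\equiv\infty$, then $\mu=0$ and (3.15) is quadratic. ∎

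**Remark 3.1.** Periodization is used to make the environment of every node statistically the same, which is what Lemma 3.2 expresses. The theorem makes no claim for the formulation in which the anchors are held fixed, or for (2.1) augmented by inequalities. For $\delta=0$, the limit satisfies all radio-range inequalities automatically.

## 4. Application of the Inequality Constraints to Networks on a Line

We now use the full feasibility model of [10], without anchors. Let $n\ge3$, let $z_1<\dots<z_n$ be real numbers, and put $d_{ij}=|z_i-z_j|$. For $d_{ij}\le R$, the map $F$ has the two components $\pm((x_i-x_j)^2-d_{ij}^2)$. For $d_{ij}>R$, it has the component $R^2-(x_i-x_j)^2$. The outer function is half the squared distance to the nonpositive orthant. Thus
$$f(x)=\frac12\sum_{i<j}\big((x_i-x_j)^2-\theta(d_{ij},x_i-x_j)\big)^2,\qquad\theta(a,y):=\begin{cases}a^2,&a\le R,\\ \max(R^2,y^2),&a>R.\end{cases}\tag{4.1}$$
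The inequalities make $\theta$ nondecreasing in $a$, and this drives the proof. Step 2 below uses the Perron-Frobenius argument of spectral seriation [2], together with the observation that a small initial point acts as a spectral initialization [16]. In this section constants may depend on the network.

**Theorem 4.1.** *Suppose that $z_{i+1}-z_i<R$ for all $i$. There are $v_0>0$ and a hyperplane $\mathcal N\subset\mathbb R^n$ with the following property. For every constant stepsize $v\in(0,v_0]$, every $g\notin\mathcal N$ and every sufficiently small $\epsilon>0$, Algorithm 1.1 for (4.1) with $x^0=\epsilon g$ converges linearly to a translate of $z$ or of $-z$.*

*Proof.* The steps have zero sum, so we center $x$ and $z$. The linearized objective at $x$ is convex. Its gradient equals $\nabla f(x)$ at $\Delta=0$ and has Lipschitz constant $O(\|x\|^2)$. Hence $\|\Delta\|\le v\|\nabla f(x)\|$ and
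$$\|\Delta+v\nabla f(x)\|\le Cv^2\|x\|^2\|\nabla f(x)\| .\tag{4.2}$$

*Step 1: the gradient flow.* We claim that the flow $\dot x=-\nabla f(x)$ converges to $z$ from every strictly increasing $x$ with $\|x-z\|<\|z\|$. The flow is
$$\dot x_i=\sum_{j\ne i}\Psi(d_{ij},x_i-x_j),\qquad\Psi(a,y)=2\big(\theta(a,y)-y^2\big)y .$$
The function $\Psi$ is locally Lipschitz in $y$. It is nondecreasing in $a$ for $y\ge0$ and nonincreasing in $a$ for $y\le0$. For increasing $x$ and $j\ne i,i+1$, it follows that
$$\Psi(d_{i+1,j},x_i-x_j)\ge\Psi(d_{ij},x_i-x_j).$$
On bounded sets we thus have $\dot x_{i+1}-\dot x_i\ge-C(x_{i+1}-x_i)$, so strict order is preserved.

For increasing $x$, with $y_{ij}=x_j-x_i\ge0$,
$$\langle\nabla f(x),x-z\rangle=2\sum_{i<j}\big(y_{ij}^2-\theta(d_{ij},y_{ij})\big)\,y_{ij}\,(y_{ij}-d_{ij}).$$
Every term is nonnegative. Hence $\|x-z\|$ is nonincreasing, and all terms vanish at any limit point of the flow. At such a point each consecutive gap is either zero or correct, and no pair satisfies $0<y_{ij}<\min(R,d_{ij})$.

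A zero gap next to a correct one would produce such a pair. So the limit point is $0$ or $z$. The value $0$ is excluded by $\|x-z\|<\|z\|$, which proves the claim.

*Step 2: leaving the origin.* Let $\mathcal L$ be the graph Laplacian with weights $t_{ij}=\min(d_{ij}^2,R^2)$. By (4.2), for small $x$ and $v\le1$,
$$\Delta=2v\mathcal Lx+O(v\|x\|^3).\tag{4.3}$$
In the coordinates $x_{i+1}-x_i$, the off-diagonal entry $(i,k)$ of $\mathcal L$ is
$$\sum_{j>k}(t_{ij}-t_{i+1,j})\quad(k>i),\qquad\sum_{j\le k}(t_{i+1,j}-t_{ij})\quad(k<i).$$
These entries are nonnegative. They are positive for $|k-i|=1$, because consecutive gaps are less than $R$. By the Perron-Frobenius theorem, the largest eigenvalue $\lambda_1$ of $\mathcal L$ is simple and has a strictly increasing unit eigenvector $\phi$. Let $\lambda_2<\lambda_1$ be the next eigenvalue, and put $\mathcal N=\phi^\perp$.

Write $x=a\phi+p$ with $p\perp\phi$. Choose $\kappa>0$ so small that the cone $\mathcal C=\{a>0,\ \|p\|\le\kappa a\}$ contains only strictly increasing vectors. If $x\in\mathcal C$ and $a\le a_0$, then (4.3) gives
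$$a^+\ge(1+2v\lambda_1-Cva_0^2)\,a,\qquad\|p^+\|\le(1+2v\lambda_2)\kappa a+Cva_0^2a .$$
For a small $a_0$ independent of $v$, the iterates therefore stay in $\mathcal C$ while $a$ grows geometrically. For small $v$ they reach the compact set
$$\mathcal K=\{x\in\mathcal C:\ a_0\le a\le2a_0\}.$$
Since $\langle x,z\rangle\ge c\|x\|$ on $\mathcal C$, we may also assume that $\|x-z\|<\|z\|$ on $\mathcal K$.

Let $g\notin\mathcal N$. By the symmetry $x\mapsto-x$, we may assume that $\langle g,\phi\rangle>0$. For some $l$, the vector $(I+2v\mathcal L)^lg$ lies in the interior of $\mathcal C$. By (4.3), $x^l=\epsilon(I+2v\mathcal L)^lg+O(\epsilon^3)$. For small $\epsilon$, this point lies in $\mathcal C$ with $a\le a_0$, and so the iterates reach $\mathcal K$.

*Step 3: convergence.* Near $z$ the inequalities for pairs out of range are inactive. The Hessian of $f$ is positive definite on centered vectors there, because the network is connected. By (4.2), there is a ball about $z$, independent of small $v$, in which the LPA converges linearly to $z$.

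By Step 1 and compactness, the gradient flow carries all of $\mathcal K$ into the concentric ball of half the radius at some common time. By (4.2), the LPA is a first-order discretization of this flow, whose vector field is locally Lipschitz. Hence there is $v_0>0$ such that, for $v\le v_0$, every LPA sequence starting in $\mathcal K$ enters the larger ball. This completes the proof. ∎
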